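# Faster than Root-T Estimation in a Nonparametric Stochastic Volatility Model with Perfect Contemporaneous Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Franke, Härdle and Kreiss estimated the autoregression function of the log-volatility at the rate $(\log T)^{-2}$ in a lagged Gaussian stochastic volatility model. They left the contemporaneous model with correlated shocks open. We determine the fastest rate which that model allows. The mean return and the law of the shocks are assumed known. The autoregression function has $s\ge2$ bounded derivatives, and its slope lies between a positive constant and an explicit upper bound. If the shocks are perfectly correlated, the pointwise minimax rate is $T^{-2s/(s+2)}$, which is $1/T$ for $s=2$. This holds although the volatility is not a function of the present and past returns. No other correlation permits a rate faster than $T^{-s/(2s+1)}$.

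## 1 Introduction

A stochastic volatility model describes the log-volatility of an asset by a time series which is never observed. If this series is a nonlinear autoregression, one would like to learn its autoregression function $m$ from $T$ returns. Franke, Härdle and Kreiss (1998) passed to logarithms of squared returns and applied the errors-in-variables method of Fan and Truong (1993). For twice differentiable $m$ they obtained the rate $(\log T)^{-2}$. The deconvolution approach was developed further by Comte (2004) and by Comte, Lacour and Rozenholc (2010), and it is surveyed by van Es, Spreij and van Zanten (2009). For normal return shocks and a target of finite smoothness its rates are logarithmic.

These results rely on the independence of the current volatility and the current return shock. Independence fails in the contemporaneous model of Taylor (1994) as soon as the two shocks have a correlation $\rho\ne0$. Franke, Härdle and Kreiss proposed an estimator for this case, but could not control the characteristic function of the sum of the two noise terms. We know of no published rate for $m$ in this case.

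We show how far their rate can be improved in the contemporaneous model. For $|\rho|=1$, known shock parameters and increasing $m$ with suitably bounded slope, $(\log T)^{-2}$ can be replaced by $T^{-1}$. No estimator does better for any $\rho$. With $s$ derivatives the optimal rate is $T^{-2s/(s+2)}$.

The gain comes from a square-root singularity in the conditional density of a return. For $|\rho|=1$ this density is of the Lambert W type, which Goerg (2011) studied for independent data. The exponent $2s/(s+2)$ is known from regression with one-sided errors and *observed* design, see Hall and Van Keilegom (2009) and Jirak, Meister and Reiß (2014). Our design is hidden. Models with a single shock are usually estimated under an invertibility condition, which makes the volatility a function of the returns, cf. Wintenberger (2013) and Breitung and Hafner (2016). Our model is never invertible, since half of the returns are compatible with two values of the shock.

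We therefore replace the volatility by a list of candidates. The list has dimension below $1/2$, and this is enough to lose nothing in the rate, not even a logarithm. Bounding a dimension by entropy over contraction rate, along orbits with tempered distortion, is an idea from smooth ergodic theory, cf. Young (1982). Abel inversion, selection from a net and the two-point method are also classical.

## 2 The contemporaneous model with perfect leverage

We observe $R_1,\dots,R_T$ from the stationary solution of

$$R_t=\mu+e^{\xi_t}W_t,\qquad \xi_t=m(\xi_{t-1})+\eta_t. \tag{2.1}$$

The pairs $(W_t,\eta_t)$ are i.i.d. centered normal with variances $1$ and $\sigma_\eta^2>0$ and correlation $\rho$. The parameters $\mu,\sigma_\eta,\rho$ are known. We estimate $m(x_0)$ at a fixed point $x_0$.

Fix an integer $s\ge2$ and constants $L>0$ and $0<\kappa_0<\kappa<1$. Let $\mathcal M$ be the class of all $m\in C^s(\mathbb R)$ with

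$$|m(0)|\le L,\qquad \kappa_0\le m'\le\kappa,\qquad |m^{(j)}|\le L\quad(2\le j\le s).$$

Put $q=P(\eta_t<-1)$ and $H(q)=-q\log q-(1-q)\log(1-q)$. We assume throughout that

$$\theta:=\kappa^{1/2}\,E|1+\eta_t|^{-1/2}<e^{-H(q)}. \tag{A1}$$

For small $\sigma_\eta$ this reads $\kappa<1-\frac34\sigma_\eta^2+O(\sigma_\eta^4)$. It holds for $\sigma_\eta=0.1$, $\kappa=0.99$, and for $\sigma_\eta=0.2$, $\kappa=0.96$. By Jensen's inequality, (A1) implies $E\log(|1+\eta_t|/\kappa)>2H(q)$. We may thus fix $q'\in(q,\frac12)$ and numbers $\beta,\chi,d$ with

$$0<\beta<\chi<E\log\frac{|1+\eta_t|}{\kappa},\qquad \frac{H(q')}{\chi-\beta}<d<\frac12. \tag{2.2}$$

Let $\varphi$ be the density of $\eta_t$, let $\mathcal F_t=\sigma(\eta_i,\ i\le t)$, and put $U_t=m(\xi_{t-1})$. We have $|\xi_t|\le\sum_{i\ge0}\kappa^i(L+|\eta_{t-i}|)$, and given $\mathcal F_{t-1}$ the variable $\xi_t$ has density $\varphi(\cdot-U_t)$. The following facts therefore hold uniformly in $m\in\mathcal M$:

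- $Ee^{|\xi_t|}$ is bounded.
- $\xi_t$ and $U_t$ have bounded densities.
- The density of $(\xi_{t-1},\xi_t)$ is bounded away from zero on bounded sets.

Except in Theorem 3.8, we now take $|\rho|=1$. Then we observe

$$Y_t=\rho\sigma_\eta(R_t-\mu)=\eta_te^{\xi_t}.$$

With $F_y(x)=x-ye^{-x}$ we have

$$F_{Y_t}(\xi_t)=U_t,\qquad F'_{Y_t}(\xi_t)=1+\eta_t. \tag{2.3}$$

For $y>0$ the map $F_y$ is an increasing bijection of $\mathbb R$ with $F_y'\ge1$. For $y<0$ it has two monotone branches, distinguished by the sign of $F_y'$.

**Remark.** Given $\mathcal F_{t-1}$ and $Y_t<0$, the equation $F_{Y_t}(x)=U_t$ almost surely has two solutions, and $\xi_t$ equals each with positive probability. So $\xi_t$ is not a function of $R_t,R_{t-1},\dots$, even if $m$ is known.

On $\{Y_t<0\}=\{\eta_t<0\}$ we have

$$1+\log|Y_t|=U_t-G_t,\qquad G_t=|\eta_t|-1-\log|\eta_t|\ge0. \tag{2.4}$$

The sub-density of $G_t$ on this event is $p_G(v)=\sum\varphi(w)w/|w-1|$, where the sum runs over the two roots of $w-1-\log w=v$. As $v\to0$ both roots satisfy $|w-1|=\sqrt{2v}+O(v)$, and $p_G$ decays exponentially at infinity. Hence, with $a_0=\sqrt2\,\varphi(1)$,

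$$|p_G(v)-a_0v^{-1/2}|\le C,\qquad p_G(v)\le Cv^{-1/2}\qquad(v>0). \tag{2.5}$$

## 3 Optimal estimates for the autoregressive volatility function

We use the bandwidth $h$, the resolutions $\delta_k$ and the memory $N$ given by

$$h=T^{-2/(s+2)},\qquad \delta_k=4^kh^s\quad\big(0\le k\le\bar k=\lceil2\log_2\log T\rceil\big),\qquad N=\lceil(\log T)^2\rceil.$$

Note that $Th\delta_k^{1/2}=2^k$ and $\delta_{\bar k}=o(h)$. The letter $\delta$ stands for one of the $\delta_k$. Constants $C,c>0$ may depend on the model parameters, on $x_0$ and on auxiliary constants chosen earlier, but not on $T$, $k$ or $m$. All assertions are meant for sufficiently large $T$.

We first estimate whether $U_t$ is close to a finite set $\mathcal D$. For $l\in\{2,4\}$ let

$$\Psi_{\mathcal D}(u)=\min\Big\{1,\Big(l+1-\frac{\operatorname{dist}(u,\mathcal D)}\delta\Big)_+\Big\},\qquad Q_{\mathcal D}(u)=\sum_{z\in\mathcal D}\Big(1+\frac{|u-z|}\delta\Big)^{-1/2}.$$

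Both vanish if $\mathcal D$ is empty. Our deconvolution kernel, and the statistic built from it, are

$$\psi_{\mathcal D}(u)=\frac1{2\pi a_0}\int_0^\infty\frac{\Psi_{\mathcal D}(u)-\Psi_{\mathcal D}(u-v)}{v^{3/2}}\,dv,\qquad \hat\Psi_t=\psi_{\mathcal D}(1+\log|Y_t|)\,1\{Y_t<0\}.$$

**Lemma 3.1:** *If $\mathcal D$ is $\mathcal F_{t-1}$-measurable, then $|\hat\Psi_t|\le C\delta^{-1/2}$ and*

$$E(|\hat\Psi_t|\mid\mathcal F_{t-1})\le CQ_{\mathcal D}(U_t),\qquad |E(\hat\Psi_t\mid\mathcal F_{t-1})-\Psi_{\mathcal D}(U_t)|\le C\delta^{1/2}\,\#\mathcal D.$$

**Proof:** We omit the index $\mathcal D$. The numerator in $\psi$ is at most $\min(1,v/\delta)$ in absolute value. It vanishes unless $u$ or $u-v$ lies within $5\delta$ of $\mathcal D$. Therefore

$$|\psi(u)|\le C\delta^{-1/2}\min\Big\{1,\sum_{z\in\mathcal D}(1+|u-z|/\delta)^{-3/2}\Big\}.$$

The first two claims follow from (2.4), (2.5) and the bound $\int_0^\infty(1+|b-v|)^{-3/2}v^{-1/2}dv\le C(1+|b|)^{-1/2}$.

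Integration by parts gives $\psi(u)=(\pi a_0)^{-1}\int_0^\infty\Psi'(u-v)v^{-1/2}dv$. Since $\int_0^w(v(w-v))^{-1/2}dv=\pi$, we get

$$\int_0^\infty\psi(u-v)\,a_0v^{-1/2}\,dv=\Psi(u).$$

By (2.5) the bias is at most $C\|\psi\|_1\le C\delta^{1/2}\#\mathcal D$. ∎

The next lemma compares two models. It enters both the upper and the lower bound.

**Lemma 3.2:** *Let $m,f\in\mathcal M$ and $D=E_m|m(\xi_0)-f(\xi_0)|^{1/2}$. The stationary processes belonging to $m$ and to $f$ (the latter marked by a prime) can be coupled as follows. For every $t\ge1$ there is an event $A_t$ on which $Y_i=Y_i'$ for $1\le i<t$, and*

$$P(A_t^c)\le CtD,\qquad E\big(|U_t-U_t'|^{1/2};A_t\big)\le CD.$$

We call a set $\mathcal C\subset[-A,A]$ *$A$-thin* if $\#(\mathcal C\cap J)\le A(|J|/\delta)^d$ for all intervals $J$ with $|J|\ge\delta$. Since $d<1/2$, summation over dyadic shells gives, for all $u\in\mathbb R$ and $K\ge1$,

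$$\#\mathcal C\le C\delta^{-d},\qquad Q_{\mathcal C}(u)\le C,\qquad \sum_{z\in\mathcal C,\ |z-u|\ge K\delta}\Big(\frac\delta{|z-u|}\Big)^{1/2}\le CK^{d-1/2}. \tag{3.1}$$

**Lemma 3.3:** *For every $\gamma>0$ there are a constant $A$, a set $\mathcal N_\delta\subset\mathcal M$ with $\log\#\mathcal N_\delta\le C\delta^{-1/s}$, and $A$-thin lists $\mathcal C_t^f$, $f\in\mathcal N_\delta$, with the following properties. Each list is a time-invariant function of $Y_{t-N},\dots,Y_{t-1}$. For every $m\in\mathcal M$ some $f\in\mathcal N_\delta$ satisfies*

$$P_m\big(\operatorname{dist}(U_t,\mathcal C_t^f)\le\delta,\ |m(\xi_t)-f(\xi_t)|\le\delta\big)\ge1-\gamma.$$

A list contains many false candidates. The following lemma shows that they cannot systematically imitate a wrong function. Put $\Omega_t=\{1\le Y_t\le2\}$.

**Lemma 3.4:** *Given $A,b,\gamma>0$, there is a constant $K_1$ such that, for every $m\in\mathcal M$, every $\mathcal F_{t-1}$-measurable $A$-thin set $\mathcal C$ and every Borel function $g$,*

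$$P_m\Big(\Omega_t,\ \operatorname{dist}\big(g(\xi_t),F_{Y_t}^{-1}(\mathcal C)\big)\le b\delta,\ |g(\xi_t)-\xi_t|>K_1\delta\Big)\le\gamma.$$

We now define the estimator. Let $I=[x_0-h,x_0+h]$, and let $\|\cdot\|$ be the supremum norm on $I$. Let $\mathcal P_k$ consist of the polynomials

$$p(x)=\sum_{j<s}b_j\Big(\frac{x-x_0}h\Big)^j,\qquad b_j\in\frac{\delta_k}s\,\mathbb Z,$$

which satisfy $\kappa_0/2\le p'\le2$ on $I$ and $|p(x_0)|\le L+|x_0|+1$. Then $\#\mathcal P_k\le T^C$. If $4^k\ge2L$, rounding the Taylor polynomial of $m$ at $x_0$ gives an element $p_k^*\in\mathcal P_k$ with $\|p_k^*-m\|\le\delta_k$.

For $\delta=\delta_k$, $f\in\mathcal N_\delta$ and $p\in\mathcal P_k$, we push the list forward twice:

$$\mathcal D_{t+1}^f=f\big(F_{Y_t}^{-1}(\mathcal C_t^f)\big)\ \text{ on }\Omega_t,\qquad \mathcal D_{t+2}^{f,p}=p\big(I\cap F_{Y_{t+1}}^{-1}(\mathcal D_{t+1}^f)\big)\ \text{ on }\Omega_{t+1}.$$

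Outside these events the respective lists are empty. All maps involved are uniformly bi-Lipschitz on the relevant bounded sets, so the new lists are thin with a larger constant.

We use two scores.

- $\hat S_k(f)$ is the average of $\hat\Psi_t$ over the even $t\in(2N,T/2]$, computed with $\mathcal D=\mathcal D_t^f$ and $l=2$.
- $\hat S_k(f,p)$ is the average of $\hat\Psi_t$ over the even $t\in(T/2+2N,T]$, computed with $\mathcal D=\mathcal D_t^{f,p}$ and $l=4$.

The corresponding stationary means $E_m\Psi_{\mathcal D}(U_t)$, for fixed $f$ and $p$, are denoted by $S_k(f)$ and $S_k(f,p)$.

For $k_0\le k\le\bar k$, let $\hat f_k$ maximize $\hat S_k(f)$ over $\mathcal N_{\delta_k}$. Let $\hat p_{\bar k}$ maximize $\hat S_{\bar k}(\hat f_{\bar k},p)$ over $\mathcal P_{\bar k}$. For $k=\bar k-1,\dots,k_0$, let $\hat p_k$ maximize $\hat S_k(\hat f_k,p)$ over

$$\{p\in\mathcal P_k:\ \|p-\hat p_{k+1}\|\le(4K+1)\delta_k\}, \tag{3.2}$$

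with $\hat p_k=\hat p_{k+1}$ if this set is empty. Finally, put

$$\hat m(x_0)=\hat p_{k_0}(x_0).$$

The constants $\gamma$ and $K$ are those of Lemma 3.6, and $k_0$ is a sufficiently large constant.

**Lemma 3.5:** *For every $\epsilon>0$, uniformly in $m\in\mathcal M$, $f\in\mathcal N_{\delta_k}$ and $p\in\mathcal P_k$,*

(i) $\quad P_m\big(|\hat S_k(f)-S_k(f)|>\epsilon\big)\le C\exp(-c2^k/h)$,

(ii) $\quad P_m\big(|\hat S_k(\hat f_k,p)-S_k(\hat f_k,p)|>\epsilon h\big)\le C\exp(-c2^k)$.

**Lemma 3.6:** *There are constants $c_*,\gamma,K>0$ such that the following holds when Lemma 3.3 is applied with this $\gamma$. Let $m\in\mathcal M$ and $4^k\ge2L$, and let $f\in\mathcal N_{\delta_k}$ satisfy*

$$S_k(f)\ge P_m(\Omega_t)-3\gamma. \tag{3.3}$$

*Then*

(i) $\quad S_k(f,p_k^*)\ge\frac34c_*h$,

(ii) $\quad S_k(f,p)\le\frac14c_*h\ $ *for all $p\in\mathcal P_k$ with $\|p-m\|>K\delta_k$.*

These lemmas lead to the main result.

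**Theorem 3.7:** *Assume (A1) and $|\rho|=1$. For every $x_0\in\mathbb R$ and every $\alpha>0$,*

$$\limsup_{T\to\infty}\ \sup_{m\in\mathcal M}\ E_m\big|T^{2s/(s+2)}\,(\hat m(x_0)-m(x_0))\big|^\alpha<\infty.$$

*In particular, $T(\hat m(x_0)-m(x_0))=O_p(1)$ for $s=2$.*

This rate cannot be improved, whatever the correlation.

**Theorem 3.8:** *Assume (A1). Let $r_T=T^{-2s/(s+2)}$ if $|\rho|=1$, and $r_T=T^{-s/(2s+1)}$ if $|\rho|<1$. There is a $c>0$ such that*

$$\liminf_{T\to\infty}\ \inf_{\tilde m}\ \sup_{m\in\mathcal M}\ P_m\big(|\tilde m-m(x_0)|\ge c\,r_T\big)\ge\frac14,$$

*where the infimum is over all estimators based on $R_1,\dots,R_T$.*

**Remark.** For $|\rho|<1$ this is the usual regression bound. It only serves to single out the case $|\rho|=1$, and we do not claim that it is sharp. Nor do we claim that (A1) or the monotonicity of $m$ is necessary. Theorem 3.7 describes what is possible asymptotically and is not a practical proposal. The net is very large, and the information comes from shocks $\eta_t$ near $-1$, which are very rare if $\sigma_\eta$ is small.

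## Proofs.

Put $\omega(\nu)=1+1/|1+\nu|$. If $\nu=ye^{-x}\ne-1$ and $|v|\le1$, then

$$\Big|\frac{F_y'(x+v)}{F_y'(x)}-1\Big|=\frac{|\nu|\,|e^{-v}-1|}{|1+\nu|}\le2\omega(\nu)|v|. \tag{3.4}$$

**Proof of Lemma 3.2:**

Consider one time step, with $U_t,U_t'$ given and $\Delta=|U_t-U_t'|$. If $\Delta=0$ we use the same innovation. If $\Delta>1$ we declare failure. So let $0<\Delta\le1$.

On each of the intervals $(-\infty,-1)$, $(-1,0)$ and $(0,\infty)$ the map $\eta\mapsto\eta+\log|\eta|$ is monotone. The sub-density of its value, written as a function of $\eta$, is $\varphi(\eta)|\eta|/|1+\eta|$. This function has a bounded number of monotone pieces. Removing the set $|1+\eta|<\Delta^{1/2}$ costs mass at most $C\Delta^{1/2}$. What remains has variation at most $C\Delta^{-1/2}$, so a shift by $\Delta$ changes it by at most $C\Delta^{1/2}$ in $L^1$.

Now $\log|Y_t|=U_t+\eta_t+\log|\eta_t|$. A maximal coupling therefore achieves $Y_t=Y_t'$, with $\eta_t$ and $\eta_t'$ in the same interval, except with probability $C\Delta^{1/2}$. In the exceptional case we declare failure. We also do so if $|1+\eta_t|<M\Delta^{1/2}$, where $M\ge16$ is a constant so large that $\theta'=\theta(1-8/M)^{-1/2}<1$. The total probability of failure is at most $C\Delta^{1/2}$.

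Without failure, let $r=(1-8/M)^{-1}\Delta/|1+\eta_t|$. Then $\omega(\eta_t)r\le4/M$. By (3.4), $F'_{Y_t}/(1+\eta_t)\ge1-8/M$ on $[\xi_t-r,\xi_t+r]$, so $F_{Y_t}$ takes the value $U_t'$ on this interval. As $\xi_t'$ lies on the same branch, $|\xi_t-\xi_t'|\le r$. Hence

$$|U_{t+1}-U'_{t+1}|\le|m-f|(\xi_t)+\kappa r.$$

We use identical innovations for $t\le0$, the above coupling from $t=1$ until the first failure, and independent innovations afterwards. Let $A_t$ be the event of no failure before time $t$, and let $a_t=E(|U_t-U_t'|^{1/2};A_t)$. From $|U_1-U_1'|\le\sum_{i\ge0}\kappa^i|m-f|(\xi_{-i})$ we get $a_1\le CD$. Moreover $a_{t+1}\le D+\theta'a_t$. Thus $a_t\le CD$ and $P(A_t^c)\le C\sum_{i<t}a_i\le CtD$. ∎

**Proof of Lemma 3.3:**

In (i) to (iv) we construct a list for an arbitrary $f\in\mathcal M$ and work under $P_f$. In (v) we pass to $P_m$.

(i) *Definition of the list.* The backward orbit of $z\in\mathbb R$ is given by $z_t=z$ and, for $i<t$, by

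$$x_i=f^{-1}(z_{i+1}),\qquad z_i=F_{Y_i}(x_i),\qquad \nu_i=Y_ie^{-x_i},\qquad \ell_i=\log\frac{|1+\nu_i|}{f'(x_i)}.$$

Put $\Lambda_{j,i}=\ell_j+\dots+\ell_{i-1}$ and $a=\log(1/\delta)$. Let $B$ be a large constant. We call $z$ *good with start $j$*, where $t-N\le j<t$, if

$$|z_j|\le B,\qquad a\le\Lambda_{j,t}\le a+B, \tag{3.5}$$

and if for $j\le i\le t$ (for $j\le i<t$ in the last inequality)

$$\Lambda_{j,i}\ge\chi(i-j)-B,\qquad \#\{j\le n<i:\nu_n<-1\}\le q'(i-j)+B,\qquad \omega(\nu_i)\le e^{B+\beta(i-j)}. \tag{3.6}$$

The list $\mathcal C_t^f$ consists of the points of $\delta\mathbb Z\cap[-B,B]$ which lie within $\delta/2$ of a good point.

(ii) *The true value is good with high probability.* By (2.3), the orbit of $U_t$ is $z_i=U_i$, $x_i=\xi_i$, $\nu_i=\eta_i$. Along it,

$$\ell_i^0:=\log\frac{|1+\eta_i|}\kappa\ \le\ \ell_i\ \le\ \log\frac{|1+\eta_i|}{\kappa_0}.$$

The $\ell_i^0$ are i.i.d. with $Ee^{-\ell_i^0/2}=\theta<1$. Let $\tau$ be the largest $j<t$ with $\Lambda_{j,t}\ge a$. Then $P(\tau<t-N)\le e^{a/2}\theta^N\to0$.

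Call a time $j$ *irregular* if $|U_j|>B$, or $\ell_j>B$, or (3.6) fails for some $i\ge j$, now without an upper limit on $i$. By (2.2), the strong law of large numbers and the Borel–Cantelli lemma, the probability $\epsilon_B$ of this event tends to $0$ as $B\to\infty$, uniformly in $f$. If $\tau\ge t-N$ and $\tau$ is not irregular, then $U_t$ is good with start $\tau$.

We sum over the possible values of $t-\tau$ and shift each term in time. By stationarity,

$$P(\tau\text{ irregular})\le E(V;\ 0\text{ irregular}),\qquad V=\#\{n\ge1:\ a-\ell_0\le\Lambda_{1,n}<a\}.$$

Let $n_0$ be the first $n$ counted by $V$, if there is one. Then $n_0-1$ is a stopping time, and $V$ is at most the number of $n\ge0$ with $\ell^0_{n_0}+\dots+\ell^0_{n_0+n-1}<\ell_0$. The $n$-th of these events has probability at most $\theta^nEe^{\ell_0/2}$. Minkowski's inequality gives $EV^2\le C$, with $C$ independent of $a$ and $B$. Hence $P(\tau\text{ irregular})\le C\epsilon_B^{1/2}$.

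We fix $B$ so large that $P_f(\operatorname{dist}(U_t,\mathcal C_t^f)>\delta/2)\le\gamma/2$.

(iii) *Neighbouring orbits.* Consider two orbits. Put $\Delta_i=|z_i-z_i'|$ and $e_i=C_0\,\omega(\nu_i)\Delta_{i+1}$. The map $z_{i+1}\mapsto z_i$ has derivative $F'_{Y_i}(x_i)/f'(x_i)$. By (3.4), the bounds $f'\ge\kappa_0$ and $|f''|\le L$, and the mean value theorem, we can choose $C_0\ge4$ such that $e_i\le1$ implies

$$\operatorname{sgn}(1+\nu_i')=\operatorname{sgn}(1+\nu_i),\qquad |\ell_i'-\ell_i|\le e_i,\qquad |\log(\Delta_i/\Delta_{i+1})-\ell_i|\le e_i. \tag{3.7}$$

Let $z$ be good with start $j$, and let $0<|z'-z|\le r\delta$. Put $C_1=C_0e^{3B+1}/(1-e^{-(\chi-\beta)})$, and let $n\ge0$ be an integer with

$$C_1\,r\,e^{-(\chi-\beta)n}\le1. \tag{3.8}$$

We claim that $\sum_{j+n\le i<t}e_i\le1$, so that (3.7) holds for all these $i$. Indeed, suppose that the sum over the indices larger than $i$ is at most $1$. Then (3.5) to (3.7) give

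$$\Delta_{i+1}\le r\delta\,e^{\Lambda_{i+1,t}+1}\le r\,e^{2B+1-\chi(i-j)},\qquad e_i\le C_0\,r\,e^{3B+1-(\chi-\beta)(i-j)}.$$

By (3.8), these bounds for $e_i$ sum to at most $1$ over $i\ge j+n$. The claim follows by backward induction.

(iv) *The list is thin.* The *type* of a good point with start $j$ consists of $j$ and the signs of $1+\nu_i$ for $j\le i<t$. Let $J$ be an interval of length $r\delta$, $r\ge1$, and let $n$ be the smallest integer satisfying (3.8). Then $\chi n>2B+1$.

Among the good points of $J$ choose one, $z$, with the earliest possible start $j$. Let $z'\in J$ be good with start $j'$. If $j'\ge j+n$, then (iii) would give

$$\Lambda'_{j',t}\le\Lambda_{j',t}+1\le a+2B+1-\chi n<a,$$

contrary to (3.5). So $j\le j'<j+n$. By (iii), the signs of $z'$ from time $j+n$ on are those of $z$. At most $n$ signs remain, and at most $q'n+B$ of them are negative. By (2.2), the number of types occurring in $J$ is therefore at most

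$$n\sum_{i\le q'n+B}\binom ni\le Cn\,e^{nH(q')}\le Cr^d.$$

Now fix a type, with start $j$. To each good point $z$ of this type attach the interval $[z-\delta/C_1,z+\delta/C_1]$, and apply (iii) with $n=0$ and $r=1/C_1$. All points of the interval have the same signs as $z$. The map $z_t\mapsto z_j$ sends the interval onto a subinterval of $[-B-1,B+1]$ of length at least $1/(eC_1)$.

The value $z_j$ and the signs determine $z_t$, because $F_y$ is injective on each branch. Disjoint intervals of one type thus have disjoint images, and there can be at most $C$ of them. Taking a maximal disjoint family, we see that the good points of one type are covered by $C$ intervals of length $\delta$.

The good points of $J$ are therefore covered by $Cr^d$ such intervals. This proves that $\mathcal C_t^f$ is $A$-thin for a constant $A$.

(v) *The net.* By Kolmogorov and Tikhomirov (1961), the functions on a unit interval whose derivatives of orders $0,\dots,s$ are bounded by $M$ can be covered by $\exp(C(M/\epsilon)^{1/s})$ uniform balls of radius $\epsilon$, for every $\epsilon>0$. We apply this on each interval $[i,i+1]$, with $M=L+|i|+2$ and $\epsilon=\epsilon_1\delta e^{|i|-1}/2$. The exponents sum to at most $C\delta^{-1/s}$.

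Choosing one element of $\mathcal M$ from each resulting class gives $\mathcal N_\delta$. For every $m\in\mathcal M$, some $f\in\mathcal N_\delta$ satisfies $|m-f|(x)\le\epsilon_1\delta e^{|x|}$ for all $x$. Then $D\le C(\epsilon_1\delta)^{1/2}$, with $C$ independent of $\epsilon_1$. By Lemma 3.2 with $t=N+1$ and Markov's inequality,

$$P_m\big(\operatorname{dist}(U_t,\mathcal C_t^f)>\delta\big)\le\frac\gamma2+CN\delta^{1/2}+C\epsilon_1^{1/2}.$$

Also $P_m(|m-f|(\xi_t)>\delta)\le C\epsilon_1$. Since $N\delta^{1/2}\to0$, a small constant $\epsilon_1$ gives the assertion. ∎

**Proof of Lemma 3.4:**

Choose $B$ with $P(|U_t|>B)\le\gamma/2$. Given $(U_t,\mathcal C)$, let $X$ be the set of values of $\xi_t$ for which the event in the lemma occurs, with $X=\emptyset$ if $|U_t|>B$. For $x\in X$, both $x$ and $g(x)$ lie in a fixed bounded interval $J$. It suffices to make the expected Lebesgue measure $E|X|$ small.

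Let $(U^{(i)},\mathcal C^{(i)},X^{(i)})$, $i=1,2$, be independent copies of $(U_t,\mathcal C,X)$. By the Cauchy–Schwarz inequality,

$$(E|X|)^2\le|J|\,E|X^{(1)}\cap X^{(2)}|.$$

Take $x\in X^{(1)}\cap X^{(2)}$ and put $v=g(x)-x$. We evaluate $F_y$ at $g(x)$ for $y=(x-U^{(i)})e^x\in[1,2]$. This gives points $z_i\in\mathcal C^{(i)}$ with

$$z_i-U^{(i)}=v+(x-U^{(i)})(1-e^{-v})+O(\delta),\qquad i=1,2. \tag{3.9}$$

Here $x-U^{(i)}>0$, so the two main terms have the same sign. As $|v|>K_1\delta$, we get $|v|/2\le|z_i-U^{(i)}|\le C|v|$ for large $K_1$.

Let $\tilde x$, with corresponding $\tilde v$, be another point which leads to the same pair $(z_1,z_2)$. Put $u=|U^{(1)}-U^{(2)}|\le2B$. Subtracting the two equations (3.9) shows that $|v-\tilde v|\le C\delta/u$. The first equation then gives

$$|x-\tilde x|\le\frac{C\delta}{u|v|}\le\frac Cu\Big(\frac\delta{|z_1-U^{(1)}|}\Big)^{1/2}\Big(\frac\delta{|z_2-U^{(2)}|}\Big)^{1/2}.$$

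We sum over all pairs with $|z_i-U^{(i)}|\ge K_1\delta/2$ and use (3.1). This yields

$$|X^{(1)}\cap X^{(2)}|\le\min\{|J|,\ CK_1^{2d-1}/u\}\le CK_1^{d-1/2}u^{-1/2}.$$

Since $U_t$ has a bounded density, $Eu^{-1/2}\le C$. The bound for $E|X|$ thus tends to $0$ as $K_1\to\infty$. ∎

**Proof of Lemma 3.5:**

Write $\mathcal D_t$ for the list in question. Put $w=1$ in case (i) and $w=h$ in case (ii). We first show, for fixed $f$ and $p$, that

$$E\big(Q_{\mathcal D_t}(U_t)\mid\mathcal F_{t-2}\big)\le Cw,\qquad E\,\#\mathcal D_t\le Cw\delta^{-d}. \tag{3.10}$$

In case (i) this is (3.1). In case (ii), condition on $\mathcal F_{t-2}$. This fixes $U_{t-1}$ and $\mathcal D^f_{t-1}$. Put $\lambda=1+e^{U_{t-1}}$.

Only values $y=Y_{t-1}\in[1,2]$ contribute. For these, $U_{t-1}\le\xi_{t-1}\le\max(U_{t-1},0)+2$. Hence $dy/d\xi_{t-1}=e^{\xi_{t-1}}+y$ lies between $c\lambda$ and $C\lambda$. So $y$ has density at most $C/\lambda$ on $[1,2]$, and $U_t$ is an increasing function of $y$ with derivative at least $c/\lambda$.

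A point $z\in\mathcal D^f_{t-1}$ produces a point of $\mathcal D_t$ only if $y=(x-z)e^x$ for some $x\in I$. This requires $|y-y_z|\le Ch$, where $y_z=(x_0-z)e^{x_0}$, and has probability at most $Ch/\lambda$. The second inequality in (3.10) follows.

Let $y^*=y_{z^*}$, with $z^*\in\mathbb R$, be the value of $y\in[1,2]$ for which $U_t$ is closest to $p(x_0)$. Then $|U_t-p(x_0)|\ge c|y-y^*|/\lambda$, whereas $\mathcal D_t$ lies within $2h$ of $p(x_0)$. Let $C_2$ be a large constant.

- The region $|y-y^*|\le C_2\lambda h$ has probability at most $Ch$, and $Q_{\mathcal D_t}\le C$ there.
- Outside this region, a point produced by $z$ has distance at least $c|y_z-y^*|/\lambda\ge c'|z-z^*|/\lambda$ from $U_t$.

By (3.1), the second region contributes at most

$$\sum_{z\in\mathcal D^f_{t-1}}\frac{Ch}\lambda\Big(1+\frac{c'|z-z^*|}{\lambda\delta}\Big)^{-1/2}\le Ch\,Q_{\mathcal D^f_{t-1}}(z^*)\le Ch.$$

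This proves (3.10).

By Lemma 3.1 and (3.10), the bias $E\hat\Psi_t-E\Psi_{\mathcal D_t}(U_t)$ is $O(w\delta^{1/2-d})=o(w)$. The variables $M_t=E(\hat\Psi_t\mid\mathcal F_{t-2})$ satisfy $|M_t|\le Cw$. Along the even times, the $\hat\Psi_t-M_t$ are martingale differences. They are bounded by $C\delta^{-1/2}$ and have conditional variances at most $Cw\delta^{-1/2}$.

We use the inequality of Freedman (1975). If martingale differences are bounded by $b$ and their conditional variances sum to at most $v$, then their sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2bx))$. Thus the average of the $\hat\Psi_t-M_t$ exceeds $\epsilon w/3$ in absolute value with probability at most $2\exp(-cTw\delta^{1/2})$.

It remains to treat $M_t$, which is a function of $\xi_{t-N-3},\dots,\xi_{t-2}$. Two chains driven by the same innovations approach each other at the rate $\kappa$, and one further normal step turns this into closeness in total variation. Hence

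$$|E(M_t\mid\mathcal F_{t-2N})-EM_t|\le Cw\kappa^N(1+|\xi_{t-2N}|).$$

This is $o(w)$ uniformly in $t$, unless $\max_{0\le t\le T}|\xi_t|>T$, an event of probability at most $CTe^{-T}$. We split the even times into $N$ classes modulo $2N$. In each class we apply Freedman's inequality to $M_t-E(M_t\mid\mathcal F_{t-2N})$. So the average of the $M_t$ deviates from $EM_t$ by more than $\epsilon w/3$ with probability at most $CN\exp(-cT/N)+CTe^{-T}$.

Altogether we obtain the bound $C\exp(-cTw\delta^{1/2})$, and $Tw\delta_k^{1/2}=2^kw/h$. In case (ii), $\hat f_k$ is measurable with respect to every $\sigma$-field on which we have conditioned. The argument therefore applies with $f=\hat f_k$. ∎

**Proof of Lemma 3.6:**

Define

$$c_*=\inf_{m\in\mathcal M,\ |x-x_0|\le1}E_m\big(\varphi(x-U_{t+1});\ \Omega_t,\ (x-U_{t+1})e^x\in[1,2]\big).$$

The last condition places $\xi_t$ in an interval. Given $\xi_t$, the event $\Omega_t$ places $\xi_{t-1}$ in an interval. These intervals stay in a bounded set and have lengths bounded away from zero. Hence $c_*>0$. We choose $\gamma=\kappa_0c_*/(108\|\varphi\|_\infty)$.

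The function $\Psi$ in $S_k(f)$ is at most $1$. It vanishes outside $\Omega_t$ and beyond distance $3\delta$. So (3.3) implies

$$P_m\big(\Omega_t,\ \operatorname{dist}(U_{t+1},\mathcal D^f_{t+1})>3\delta\big)\le3\gamma. \tag{3.11}$$

(i) Suppose that $\Omega_{t+1}$ occurs, that $\operatorname{dist}(U_{t+1},\mathcal D_{t+1}^f)\le3\delta$, and that $|\xi_{t+1}-x_0|\le h/2$. Then $I\cap F^{-1}_{Y_{t+1}}(\mathcal D^f_{t+1})$ contains a point within $3\delta$ of $\xi_{t+1}$. Its image under $p_k^*$ lies within $4\delta$ of $U_{t+2}$. Integrating over $\xi_{t+1}$ and using (3.11), we get

$$S_k(f,p_k^*)\ge h\,(c_*-3\gamma\|\varphi\|_\infty)\ge\tfrac34c_*h.$$

(ii) For $x\in\mathbb R$, let $A_x\in\mathcal F_t$ be the event that $y=(x-U_{t+1})e^x$ lies in $[1,2]$ and that some $x'\in I\cap F_y^{-1}(\mathcal D_{t+1}^f)$ satisfies $|p(x')-m(x)|\le5\delta$. Then $A_x\subset\Omega_t$, and

$$S_k(f,p)\le\|\varphi\|_\infty\int P_m(A_x)\,dx.$$

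The event $A_x$ is empty unless some $w\in I$ satisfies $|p(w)-m(x)|\le5\delta$. This confines $x$ to an interval of length at most $5h/\kappa_0$. For such $x$, let $w=w(x)$ be the smallest choice. It is not random. Put

$$\Gamma(u)=F_{(x-u)e^x}(w),\qquad g_0=f^{-1}\circ m,\qquad g_1=f^{-1}\circ\Gamma\circ m.$$

On $A_x$ we have $|x'-w|\le20\delta/\kappa_0$, so $\Gamma(U_{t+1})=F_y(w)$ lies within $C\delta$ of $\mathcal D^f_{t+1}$. We combine this with (3.11). On $A_x$, outside an event of probability $3\gamma$, both $g_0(\xi_t)$ and $g_1(\xi_t)$ lie within $b\delta$ of $F_{Y_t}^{-1}(\mathcal C_t^f)$, for a constant $b$. Since $f'\le1\le F_y'$, we also have

$$|g_1(\xi_t)-g_0(\xi_t)|\ge|F_y(w)-F_y(x)|\ge|w-x|.$$

Let $K_1$ be the constant of Lemma 3.4. If $|w(x)-x|>2K_1\delta$, then one of $g_0(\xi_t)$, $g_1(\xi_t)$ is farther than $K_1\delta$ from $\xi_t$. Two applications of Lemma 3.4 give $P_m(A_x)\le5\gamma$.

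It remains to measure the set of $x$ with $|w(x)-x|\le2K_1\delta$. Its part outside $I$ has measure at most $4K_1\delta\le\gamma h$. Let $X$ be its part inside $I$, and let $p_m$ be the Taylor polynomial of $m$ of degree $s-1$ at $x_0$. On $X$ we have $|p-p_m|\le(4K_1+6)\delta$, while $\|p-p_m\|\ge(K-1)\delta$. The Remez inequality for polynomials of degree below $s$ (see Borwein and Erdélyi (1995)) gives

$$\|p-p_m\|\le(4|I|/|X|)^{s-1}\sup_X|p-p_m|.$$

Thus $|X|\le\gamma h$ if $K$ is large enough. We conclude that

$$S_k(f,p)\le\|\varphi\|_\infty\Big(\frac{25\gamma}{\kappa_0}+2\gamma\Big)h\le\tfrac14c_*h.\qquad∎$$

**Proof of Theorem 3.7:**

On the intersection of $\Omega_t$ with the event in Lemma 3.3 we have $\operatorname{dist}(U_{t+1},\mathcal D_{t+1}^f)\le2\delta$. Hence some $f\in\mathcal N_{\delta_k}$ has $S_k(f)\ge P_m(\Omega_t)-\gamma$.

We have $\log\#\mathcal N_{\delta_k}\le C\delta_k^{-1/s}\le C/h$. Choose the constant $k_0$ so large that $4^{k_0}\ge2L$ and that the exponent in Lemma 3.5 (i), with $\epsilon=\gamma$, is at least twice this bound. For $k\ge k_0$, a union bound shows that $\hat f_k$ satisfies (3.3) except with probability $C\exp(-c2^k/h)$.

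For $k<\bar k$ let

$$\mathcal P_k^m=\{p\in\mathcal P_k:\ \|p-m\|\le(8K+1)\delta_k\}.$$

This set is not random. It has at most $C$ elements, because all norms on the polynomials of degree below $s$ are equivalent. Let $\mathcal P_{\bar k}^m=\mathcal P_{\bar k}$.

Let $B_k$ be the event that $\hat f_k$ violates (3.3), or that $|\hat S_k(\hat f_k,p)-S_k(\hat f_k,p)|>c_*h/8$ for some $p\in\mathcal P_k^m$. By Lemma 3.5 (ii),

$$P_m(B_k)\le C\exp(-c2^k).$$

For $k=\bar k$ we have used that $\#\mathcal P_{\bar k}\le T^C$ and $2^{\bar k}\ge(\log T)^2$.

Suppose that none of $B_k,\dots,B_{\bar k}$ occurs. We claim that $\|\hat p_k-m\|\le K\delta_k$. At level $\bar k$ this follows from Lemma 3.6. If it holds at level $k+1$, then the set (3.2) contains $p_k^*$ and is contained in $\mathcal P_k^m$. Lemma 3.6 then gives the claim at level $k$.

By (3.2), the later steps move the estimate by at most $(4K+1)\sum_{i<k}\delta_i\le C\delta_k$. Therefore

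$$P_m\big(|\hat m(x_0)-m(x_0)|>C4^kh^s\big)\le C\exp(-c2^k),\qquad k_0\le k\le\bar k.$$

The error is bounded by a constant, and at $k=\bar k$ the right-hand side is smaller than every negative power of $T$. Summation over $k$ gives the moment bounds, since $h^s=T^{-2s/(s+2)}$. ∎

**Proof of Theorem 3.8:**

Let $b$ be a smooth function with support in $[-1,1]$ and $b(0)=1$. In this proof put $h=r_T^{1/s}$, and let

$$m_0(x)=\tfrac12(\kappa_0+\kappa)\,x,\qquad m_1(x)=m_0(x)+\epsilon h^s\,b\Big(\frac{x-x_0}h\Big).$$

For a small constant $\epsilon$ and large $T$, both functions belong to $\mathcal M$. They differ by $\epsilon r_T$ at $x_0$. It suffices to show that the two laws of $(R_1,\dots,R_T)$ have total variation distance at most $1/2$. Every estimator then has error at least $\epsilon r_T/2$, with probability at least $1/4$, under one of them.

(i) Let $|\rho|=1$. The density of $\xi_0$ is bounded, so

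$$D=E_{m_0}|m_1-m_0|^{1/2}(\xi_0)\le C\epsilon^{1/2}h^{1+s/2}=C\epsilon^{1/2}/T.$$

By Lemma 3.2 the distance is at most $C\epsilon^{1/2}$.

(ii) Let $|\rho|<1$. Driving both chains with the same innovations shows that the stationary laws of $\xi_0$ are within $C\|m_1-m_0\|_\infty=o(1)$ in total variation. We may therefore start both chains from the stationary law of $m_0$.

Given $W_t$ and the past, $\xi_t$ is normal with mean $m(\xi_{t-1})+\rho\sigma_\eta W_t$ and variance $\sigma_\eta^2(1-\rho^2)$. The Kullback–Leibler divergence between the two laws of $(\xi_t,W_t)_{1\le t\le T}$ is thus at most $CT\epsilon^2h^{2s+1}=C\epsilon^2$. By Pinsker's inequality the distance is at most $C\epsilon+o(1)$.

In both cases a small $\epsilon$ completes the proof. ∎
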